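# Vanishing Viscosity for Exit Time Optimal Control Problems with Non-Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vanishing viscosity limit for the Bellman equation of undiscounted exit time problems with merely continuous dynamics. We assume that the Lagrangian is positive, the velocity–cost sets are convex, the minimum time function is continuous, and the target has bounded complement and is the closure of its interior. Such equations need not obey a comparison principle. We prove that if an averaged travel cost is also continuous, then uniqueness among continuous viscosity solutions implies that the viscous solutions converge uniformly to the value function. Under a condition of Muckenhoupt type, they converge to the value function even when the equation has a continuum of solutions. This covers Sussmann's Reflected Brachystochrone Problem for targets of the above kind, and a version with a Cantor set of mirrors. Two planar examples show that these hypotheses cannot be omitted. In the first, the continuous viscosity solution is unique but the viscous solutions have no limit. In the second, their limit on part of the state space lies strictly between the value function and another solution.

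## 1. Introduction

This paper concerns Hamilton–Jacobi–Bellman equations (HJBE's) for exit time problems whose dynamics are continuous but not Lipschitz, so that one control can generate many trajectories. Malisoff [15] proved that, under a transience condition and an approximation condition, the value function of such a problem is the only continuous viscosity solution of its HJBE with the natural side conditions. His main example is Sussmann's Reflected Brachystochrone Problem (RBP), whose HJBE is
$$\sqrt{|y|}\,|Dv(x,y)|=1. \tag{1.1}$$
One of the main uses of such theorems is to identify limits of approximations. We ask whether the most basic approximation, vanishing viscosity, converges to the value function. In control terms, we ask whether the optimal cost survives a small Brownian perturbation.

For Lipschitz dynamics, questions of this kind are settled by the method of Barles and Perthame [5] (cf. [2]). That method needs a comparison principle for semicontinuous functions. Equation (1.1) has none, since a subsolution can jump across the mirror $\{y=0\}$. Nor can the viscous solutions be uniformly Lipschitz and converge to the value function, which is not Lipschitz. A uniqueness theorem for continuous solutions therefore does not identify the limit. Moreover, for slightly more complicated speeds, even continuous solutions are not unique (cf. Ex. 5.3).

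Under the standing assumptions (A1)–(A3) below, we prove four results.

- If the travel cost between nearby points remains small after averaging over thin tubes of trajectories, then the upper relaxed limit of the viscous solutions is continuous. Uniqueness among continuous solutions then implies convergence (Th. 2.1).
- Under an averaging condition of Muckenhoupt type, vanishing viscosity selects the value function, whether or not the HJBE has other solutions (Th. 2.2).
- Among problems whose speed is at least $h(|y|)$, with $h$ nondecreasing, uniqueness always implies convergence if and only if $1/h$ is integrable at zero (Th. 2.3).
- For an explicit planar system with $1/2$-Hölder dynamics, the limit on a segment lies strictly between the value function and another solution (Th. 2.4).

The positive results rest on Lemma 3.4. Loosely speaking, it says that following a curve in the presence of noise costs no more, up to a constant, than the average deterministic cost of the neighboring curves. The constant depends neither on the viscosity nor on any modulus of continuity of the dynamics.

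The closest earlier work is one-dimensional and uncontrolled. Bafico and Baldi [1] studied zero-noise limits at Peano points. Fjordholm, Musch and Pilipenko [11] showed that for a nonnegative scalar drift $b$ with $1/b$ integrable, small noise selects the trajectory that does not wait. These papers use explicit formulas for one-dimensional diffusions, and Lemma 3.4 replaces such formulas in any dimension. Failure of selection is known for rough linear transport (cf. [12] and the references there).

For coercive Bellman equations that are discontinuous across a hyperplane, vanishing viscosity selects the maximal solution [4, 13]. Theorems 2.2 and 2.4 show that continuous degenerate dynamics behave differently. The example in Theorem 2.4 is modeled on the singular trajectories of [3]. Nonuniqueness caused by singular functions goes back to [10], and the idea of discarding exceptional curves appears in the theory of measurable Hamiltonians [6]. We do not treat vanishing Lagrangians, which lead to a different selection problem (cf. [16]).

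Section 2 gives the definitions and states the results. Section 3 contains the lemmas, and Section 4 proves the two convergence theorems. Section 5 applies them to the RBP and related systems. Section 6 constructs the counterexamples.

## 2. Notation, definitions, and statement of main results

Let $A$ be a compact metric space. Let $f:\mathbb R^N\times A\to\mathbb R^N$ and $\ell:\mathbb R^N\times A\to\mathbb R$ be bounded and continuous. A *trajectory* is any absolutely continuous solution of $\dot\gamma=f(\gamma,\alpha)$ with $\alpha$ measurable. Let $T(x,y)$ be the infimum of the durations of trajectories from $x$ to $y$. We assume the following throughout.

**(A1)** The target $\mathcal T$ is the closure of its interior, and $\Omega:=\mathbb R^N\setminus\mathcal T$ is bounded.

**(A2)** $0<m\le\ell\le1$, and $F(x):=\{(f(x,a),l):a\in A,\ \ell(x,a)\le l\le1\}$ is convex for each $x$.

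**(A3)** $T$ is finite and continuous.

The bound $\ell\le 1$ is a normalization. Notice that $0\in f(x,A)$ for every $x$. Otherwise, by convexity, some linear function would increase along all trajectories near $x$, contrary to (A3).

Let $v(x)$ be the infimum of $\int\ell(\gamma,\alpha)\,ds$ over trajectories from $x$ to $\mathcal T$. Set $H(x,p)=\max_a\{-f(x,a)\cdot p-\ell(x,a)\}$. The HJBE is
$$H(x,Du)=0\ \text{ on }\Omega,\qquad u=0\ \text{ on }\mathcal T. \tag{2.1}$$
Solutions, subsolutions and supersolutions of first order equations are meant in the viscosity sense [2, 8]. By (A3), $v$ is continuous. It solves (2.1) by the usual dynamic programming argument, which does not need uniqueness of trajectories.

The viscous equation is
$$-\varepsilon\Delta u+H(x,Du)=0. \tag{2.2}$$
On each smooth open $G\Subset\Omega$, it has a unique solution $u^G_\varepsilon\in\bigcap_{p<\infty}W^{2,p}(G)$ with zero boundary values (cf. [9]). We extend this solution by zero. Since $H$ is Lipschitz in $p$, the comparison principle holds for (2.2). Thus the $u^G_\varepsilon$ are nonnegative, increase with $G$, and are bounded for fixed $\varepsilon$ by an exponential barrier.

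We set $u_\varepsilon=\sup_Gu^G_\varepsilon$. This function solves (2.2) on $\Omega$ and vanishes on $\mathcal T$. It is the usual Dirichlet solution when $\partial\Omega$ is smooth. In all cases, it dominates every subsolution of (2.2) in $C^2(\Omega)\cap C(\bar\Omega)$ that is nonpositive on $\partial\Omega$. The relaxed limits are
$$\bar u(x)=\limsup_{\varepsilon\to0,\ y\to x}u_\varepsilon(y),\qquad \underline u(x)=\liminf_{\varepsilon\to0,\ y\to x}u_\varepsilon(y).$$

The *cost of a velocity* $q$ at $x$ is
$$\varphi(x,q)=\inf\{t\,\ell(x,a):t\ge0,\ a\in A,\ q=tf(x,a)\}\in[0,\infty].$$
It is lower semicontinuous, and positively homogeneous in $q$.

For a $C^2$ vector field $g$, set $\|g\|=\sup(|g|+|Dg|+|D^2g|)$. A *tube* is a measurable family $X=(X_s)_{0\le s\le1}$ of $C^2$ vector fields with $\int_0^1\|X_s\|\,ds\le1$. Its flow $\Phi_s$ and the inverse $\Phi_s^{-1}$ have Lipschitz constants at most $e<3$, and their second derivatives are bounded in terms of $N$. We set
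$$\tau(X,z)=\int_0^1\varphi\big(\Phi_sz,X_s(\Phi_sz)\big)\,ds,\qquad \tau_r(X,x)=\frac1{|B_r|}\int_{B_r(x)}\tau(X,z)\,dz .$$
For example, if each $X_s$ is constant, then $\tau_r$ is the mean cost of the small translates of one curve. Let $T_r(x,y)$ be the infimum of $\tau_r(X,x)$ over tubes with $\Phi_1x=y$.

**Definition 2.1.** The data are *controllable in the mean* if, for each compact set $E$,
$$\sigma_E(\delta):=\limsup_{r\to0}\ \sup\{T_r(x,y):x,y\in E,\ |x-y|\le\delta\}\longrightarrow0\quad\text{as }\delta\to0 .$$

This is an averaged form of (A3). Proposition 5.1 gives simple sufficient conditions for it. From now on, $C$ denotes constants depending only on $N$ and $m$.

**Theorem 2.1.** *Assume (A1)–(A3) and controllability in the mean.*

1. *The $u_\varepsilon$ are uniformly bounded for small $\varepsilon$, and $v\le\underline u\le\bar u$. The function $\bar u$ is a continuous subsolution of (2.1) which vanishes on $\mathcal T$.*
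2. *For every tube $X$ and every $x$,*
$$\bar u(x)-\bar u(\Phi_1x)\le C\limsup_{r\to0}\tau_r(X,x). \tag{2.3}$$
3. *If $v$ is the only continuous solution of (2.1), then $u_\varepsilon\to v$ uniformly.*

The next condition asks that each admissible velocity can be followed from nearby points, at a cost which is bounded on average.

**Definition 2.2.** The data are *of Muckenhoupt type* if there are $K\ge1$ and $C^2$ vector fields $g_{x,a}$, with $g_{x,a}(y)$ Borel in $(x,a,y)$, such that for all $x$ and $a$:

1. $g_{x,a}(x)=f(x,a)$ and $\|g_{x,a}\|\le K$.
2. The mean of $y\mapsto\varphi(y,g_{x,a}(y))$ over $B_r(x)$ is at most $K$ for $0<r\le1$.
3. $\limsup_{y\to x}\varphi(y,g_{x,a}(y))\le\ell(x,a)$.

Dynamics with bounded $C^2$ norm satisfy this with $g_{x,a}=f(\cdot,a)$. Corollary 5.2 gives a large non-Lipschitz class.

**Theorem 2.2.** *If (A1)–(A3) hold and the data are of Muckenhoupt type, then $u_\varepsilon\to v$ uniformly.*

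**Theorem 2.3.** *Let $h:[0,\infty)\to[0,1]$ be continuous and nondecreasing, and let it vanish exactly at $0$.*

1. *Suppose $\int_0^1dy/h(y)<\infty$. If (A1)–(A3) hold, $f(x,A)\supseteq\bar B_{h(|x_N|)}(0)$ for all $x$, and $v$ is the only continuous solution of (2.1), then $u_\varepsilon\to v$ uniformly.*
2. *Suppose the integral diverges. Then there is a planar problem satisfying (A1)–(A3), with $\partial\Omega$ smooth, $\ell\equiv1$, $A=\bar B_1(0)$, $f=c(x,y)a$ and $c(x,y)\ge h(|y|)$, for which $v$ is the only continuous solution of (2.1), but $\lim_{\varepsilon\to0}u_\varepsilon$ fails to exist at every point of a nonempty open set.*

**Theorem 2.4.** *There is a planar problem with $\ell\equiv1$ and $1/2$-Hölder dynamics, satisfying (A1)–(A3) and controllable in the mean, with the following property. For a constant $p\in(1,2)$ and a continuous solution $W$ of (2.1),*
$$v(x,0)\le x,\qquad\lim_{\varepsilon\to0}u_\varepsilon(x,0)=px,\qquad W(x,0)\ge2x$$
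*for all small $x>0$.*

## 3. Main lemmas

We begin with two known facts.

**Lemma 3.1.** *If $w$ is bounded and lower semicontinuous on $\mathbb R^N$, nonnegative on $\mathcal T$, and a supersolution of $H(x,Dw)=0$ on $\Omega$, then $w\ge v$.*

*Proof.* We use the weak decrease theorem [7, Sect. 4.6]. Let $F$ be a bounded continuous multifunction with nonempty compact convex values, and let $V$ be lower semicontinuous. Suppose $\min_{q\in F(z)}q\cdot\zeta\le0$ for all proximal subgradients $\zeta$ of $V$ at all points $z$ of an open set. The theorem gives, from each such point, a trajectory of $F$ along which $V$ does not exceed its initial value while the trajectory remains in the set.

Apply this to $V(x,s)=w(x)+s$ on $\Omega\times\mathbb R$ and the $F$ of (A2). By Filippov's selection lemma, we get a trajectory from $x$ with $w(\gamma(t))+\int_0^t\ell\,ds\le w(x)$ until it leaves $\Omega$. It leaves in finite time because $\ell\ge m$. Lower semicontinuity at the exit time gives $v(x)\le w(x)$. ∎

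**Lemma 3.2** ([15, Lem. 3.5]; cf. [2]). *Let $g$ be a Lipschitz vector field with flow $e^{tg}$, and let $w$ be a continuous subsolution of $-g\cdot Dw=L$ on an open set, where $L$ is constant. Then $w(z)-w(e^{tg}z)\le Lt$ as long as the orbit stays in that set.*

The next lemma is a form of Ishii's Perron method (cf. [8]). Continuity comes from (A3) instead of a comparison principle.

**Lemma 3.3.** *Let $u\ge0$ be a continuous subsolution of (2.1) which vanishes on $\mathcal T$. Let $\mathcal S$ be the class of bounded lower semicontinuous functions $w\ge u$ which vanish on $\mathcal T$ and are supersolutions on $\Omega$. Then $\mathcal S$ has a least element $W$, and $W$ is a continuous solution of (2.1).*

*Proof.* The class contains $(v+\max u)\mathbf 1_\Omega$. The lower semicontinuous envelope $W$ of $\inf\mathcal S$ is a supersolution [8, Lem. 4.2]. It dominates the continuous function $u$, so it is the least element of $\mathcal S$.

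Let $\gamma$ be a trajectory from $x$ to $y$ on $[0,t]$, and set $L=\max\{W(y),\max_\gamma u\}$. Define
$$Z(q)=L+\min\{t-s:\gamma(s)=q\},$$
with $Z=+\infty$ off the trace of $\gamma$. This function is lower semicontinuous.

We claim that $\min(W,Z)\in\mathcal S$. Let $\psi\in C^1$ touch it from below at $q\in\Omega$. If $W(q)\le Z(q)$, then $\psi$ touches $W$ from below. Otherwise $q\ne y$, and the last time $s$ with $\gamma(s)=q$ satisfies $s<t$. Then $\psi(\gamma(s+\eta))\le\psi(q)-\eta$ for small $\eta>0$. Since $\ell\le1$, we get $H(q,D\psi(q))\ge0$ in both cases. This proves the claim.

By minimality,
$$W(x)\le L+t\le W(y)+\operatorname{osc}_\gamma u+t.$$
Together with (A3), this shows that $W$ is continuous.

Finally, suppose $\psi\in C^1$ touches $W$ from above at $x\in\Omega$ and $H(x,D\psi(x))>0$. Then $W(x)>u(x)$, since $u$ is a subsolution. For small $\rho$ and $0<\delta<\rho^2$, replace $W$ on $B_\rho(x)$ by $\min(W,\psi+|\cdot-x|^2-\delta)$. The result belongs to $\mathcal S$ and is smaller than $W$ at $x$, a contradiction. ∎

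We now come to the main estimate.

**Lemma 3.4.** *Let $X$ be a tube, $0<r\le1$, and $S_1\le S$. Suppose that $u_\varepsilon\le S$ on $\Phi_s(B_r(x))$ for all $s\in[0,1]$, and that $u_\varepsilon\le S_1$ on $\Phi_1(B_r(x))$. Then*
$$\sup_{B_{r/8}(x)}u_\varepsilon\le S_1+C\frac{r^2}\varepsilon+C\Big(1+\frac{\varepsilon(S-S_1)}{r^2}\Big)\tau_r(X,x). \tag{3.1}$$

*Proof.* **Step 1: reduction to smooth data.** It suffices to prove (3.1) for each $u^G_\varepsilon$. Let $\theta$ be smooth and convex, with $\theta=0$ on $(-\infty,\delta]$, $0\le\theta'\le1$, and $\theta(t)\ge t-2\delta$. Then $\tilde u=\theta(u^G_\varepsilon)$ belongs to $C^1_c(G)$. By (2.2), its Laplacian is continuous and $-f\cdot D\tilde u\le1+\varepsilon\Delta\tilde u$.

Mollifying $(1-\delta)\tilde u$, we see that $u^G_\varepsilon$ is a uniform limit of functions $u\in C_c^\infty(\mathbb R^N)$ with
$$-f(y,a)\cdot Du(y)<\mu(y):=1+\varepsilon\Delta u(y)\quad\text{for all }y,a .$$
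Since $0\in f(y,A)$, we have $\mu>0$. Fix such a $u$ and set
$$k_0(s,z)=\frac{(-X_s\cdot Du)^+}{\mu}(\Phi_sz)\le\frac1m\,\varphi\big(\Phi_sz,X_s(\Phi_sz)\big).$$

Write $B=B_r(x)$. It is enough to prove (3.1) for $u$, with $\tau_r$ replaced by $|B|^{-1}\int_0^1\!\int_Bk_0$. This quantity and the flow are both stable under mollification of $X$ in time and space. We may therefore assume that $X$ is smooth. These approximations change $S$ and $S_1$ by a common, arbitrarily small amount.

Let $k\ge k_0$ be smooth and positive on $[0,1]\times\bar B$, and uniformly close to $k_0$. Put
$$J=\det D\Phi_s,\qquad \mathsf a=J\,(D\Phi_s)^{-1}(D\Phi_s)^{-\top},\qquad L_s=J^{-1}\operatorname{div}(\mathsf a\,D\,\cdot\,).$$
Thus $L_s$ is the Laplacian in the coordinates of the flow. The function $U(s,z)=u(\Phi_sz)$ satisfies
$$U_s+k\,(1+\varepsilon L_sU)\ge0. \tag{3.2}$$

**Step 2: an energy estimate.** Choose $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{r/2}(x)$. Let $w$ solve the backward parabolic problem
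$$w_s+k\,(\chi+\varepsilon L_sw)=0,\qquad w(1,\cdot)=0,\qquad w=0\ \text{ on }\partial B. \tag{3.3}$$
All compatibility conditions hold because $\chi$ vanishes near $\partial B$. Hence $w$ is smooth on $[0,1]\times\bar B$ [14, Ch. IV]. By the maximum principle, $w\ge0$. We claim that
$$\int_Bw(0,z)\,dz\le C\int_0^1\!\!\int_Bk. \tag{3.4}$$

Set $E(s)=\frac\varepsilon2\int_B\mathsf a\,Dw\cdot Dw$ and $\lambda(s)=(N+2)\|X_s\|$. We have
$$\partial_s\mathsf a=J(D\Phi_s)^{-1}\big[(\operatorname{div}X_s)I-DX_s-DX_s^\top\big](D\Phi_s)^{-\top}\ge-\lambda\,\mathsf a .$$
Multiply (3.3) by $Jw_s/k$ and integrate by parts, using $w_s=0$ on $\partial B$. No derivative falls on $k$, and we obtain
$$E'+\lambda E\ge\int_B\frac{Jw_s^2}k-\int_BJ|w_s| .$$
Multiply by $\omega(s)=\exp\int_0^s\lambda$ and integrate in $s$. Since $E(1)=0\le E(0)$,
$$\iint\frac{\omega Jw_s^2}k\le\iint\omega J|w_s|\le\Big(\iint\frac{\omega Jw_s^2}k\Big)^{1/2}\Big(\iint\omega Jk\Big)^{1/2}.$$
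It follows that $\iint\omega J|w_s|\le\iint\omega Jk$. The weight $\omega J$ is bounded above and below in terms of $N$, and $w(0,z)\le\int_0^1|w_s|\,ds$. This proves (3.4).

**Step 3: comparison.** Choose a smooth $\zeta$ with $0\le\zeta\le1$, $\zeta=0$ on $B_{r/4}(x)$, $\zeta=1$ outside $B_{r/2}(x)$, and $|L_s\zeta|\le C_1/r^2$, where $C_1=C_1(N)$. Put $M=S-S_1$ and
$$Z=S_1+M\zeta+\big(1+C_1\varepsilon M/r^2\big)w .$$
On $[0,1]\times B_{r/2}(x)$ we have $Z_s+k(1+\varepsilon L_sZ)\le0$. Also, $U\le Z$ when $s=1$ and on the lateral boundary of this cylinder. By (3.2) and the maximum principle, $U\le Z$ throughout. In particular,
$$u\le S_1+\big(1+C_1\varepsilon M/r^2\big)w(0,\cdot)\quad\text{on }B_{r/4}(x).$$

Finally, $\mu>0$ means that $\Delta u\ge-1/\varepsilon$. So for $y\in B_{r/8}(x)$, the value $u(y)$ exceeds the mean of $u$ over $B_{r/8}(y)$ by at most $Cr^2/\varepsilon$. Apply (3.4) and let $k\to k_0$. ∎

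## 4. Proofs of Theorems 2.1 and 2.2

### 4.1. Proof of Theorem 2.1

Set $M_\varepsilon=\sup u_\varepsilon$. For $t>0$ and $r=\sqrt{t\varepsilon}\le1$, Lemma 3.4 gives
$$\sup_{B_{r/8}(x)}u_\varepsilon\le\sup_{B_{3r}(y)}u_\varepsilon+Ct+C\Big(1+\frac{M_\varepsilon}t\Big)T_r(x,y). \tag{4.1}$$
Fix a closed ball $E$ whose interior contains $\bar\Omega$, and write $\sigma=\sigma_E$.

*Part 1.* Suppose $M_\varepsilon\to\infty$ along a sequence $\varepsilon\to0$. Let $z$ be the upper relaxed limit of $u_\varepsilon/M_\varepsilon$ along it. Then $\max z=1$, and $z=0$ outside $\bar\Omega$. Choose $\delta$ with $\sigma(\delta)<\infty$. For interior points $x,y$ of $E$ with $|x-y|<\delta$, (4.1) gives $z(x)\le z(y)+C\sigma(\delta)/t$. Letting $t\to\infty$ shows that $z$ is constant on the interior of $E$, a contradiction. Hence $M:=\limsup_{\varepsilon\to0}M_\varepsilon<\infty$.

For interior points $x,y$ of $E$ with $|x-y|<\delta$, (4.1) now gives
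$$|\bar u(x)-\bar u(y)|\le Ct+C(1+M/t)\,\sigma(\delta)\quad\text{for all }t>0 .$$
So $\bar u$ is continuous. It vanishes on the interior of $\mathcal T$, hence on $\mathcal T$ by (A1). By the stability of relaxed limits [8, Sect. 6], $\bar u$ is a subsolution and $\underline u$ is a supersolution on $\Omega$. Lemma 3.1 gives $\underline u\ge v$.

*Part 2.* We may assume that $\tau:=\limsup_{r\to0}\tau_r(X,x)$ is finite. Set $y=\Phi_1x$. Let $x'=\Phi_{s_0}x$ maximize $\bar u$ along the curve $s\mapsto\Phi_sx$, and put $d=\bar u(x')-\bar u(y)$. It suffices to show that $d\le C\tau$.

Choose $\varepsilon_j\to0$ and $x_j\to x'$ with $u_{\varepsilon_j}(x_j)\to\bar u(x')$. Fix $t>0$ and let $r_j=\sqrt{t\varepsilon_j}$. Apply (4.1) to the pair $(x_j,x')$ with a parameter $t'\le t/576$, so that $3\sqrt{t'\varepsilon_j}\le r_j/8$. Its last term tends to zero by controllability in the mean. Letting $t'\to0$ afterwards, we find
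$$\liminf_j\ \sup_{B_{r_j/8}(x')}u_{\varepsilon_j}\ge\bar u(x').$$

The tube $X'=X\mathbf 1_{[s_0,1]}$ carries $x'$ to $y$, and a change of variables gives $\tau_r(X',x')\le C\tau_{3r}(X,x)$. For $\eta>0$ and large $j$, Lemma 3.4 applies to $X'$ with $S=\bar u(x')+\eta$ and $S_1=\bar u(y)+\eta$. In the limit we get
$$d\le C_2t+C_2(1+d/t)\tau,\qquad C_2=C_2(N,m).$$
For $t>2C_2\tau$, the term containing $d$ on the right is at most $d/2$. Letting $t\downarrow2C_2\tau$ proves (2.3).

*Part 3.* Lemma 3.3 provides a continuous solution $W\ge\bar u$. By hypothesis $W=v$. Thus $\underline u=\bar u=v$, and the convergence is uniform. ∎

### 4.2. Proof of Theorem 2.2

Let $(\gamma,\alpha)$ be a trajectory–control pair on $[0,t_1]$ with $Kt_1\le1$. Set $X_s=g_{\gamma(s),\alpha(s)}$ for $s\le t_1$ and $X_s=0$ afterwards. This is a tube, and $\Phi_s\gamma(0)=\gamma(s)$ for $s\le t_1$. Since $\Phi_s$ maps $B_r(\gamma(0))$ into $B_{3r}(\gamma(s))$, Condition 2 of Definition 2.2 gives
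$$\tau_r(X,\gamma(0))\le CKt_1\qquad(r\le1/3).$$
By (A3), the data are controllable in the mean, so Theorem 2.1 applies. We will show that
$$\bar u(\gamma(0))-\bar u(\gamma(t_1))\le\int_0^{t_1}\ell(\gamma,\alpha)\,ds. \tag{4.2}$$
Subdividing an arbitrary trajectory to $\mathcal T$ then gives $\bar u\le v$, which proves the theorem.

Fix $(x,a)$, and write $g=g_{x,a}$ and $\psi(y)=\varphi(y,g(y))$. For $0\le\rho\in C^1_c(B_1(x))$,
$$\int\bar u\operatorname{div}(\rho g)=\lim_{t\downarrow0}\frac1t\int\rho(z)\big[\bar u(z)-\bar u(e^{tg}z)\big]dz. \tag{4.3}$$
We bound this quantity in two ways.

First, for small $t$, the function $\tau(tg,z)=\int_0^t\psi(e^{sg}z)\,ds$ is integrable near the support of $\rho$. By (2.3) and Lebesgue's differentiation theorem, the bracket in (4.3) is at most $C\tau(tg,z)$ for almost every $z$ there. Therefore
$$\int\bar u\operatorname{div}(\rho g)\le C\int\rho\,\psi. \tag{4.4}$$

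Second, $\bar u$ is a subsolution of $H=0$ on all of $\mathbb R^N$, because it attains its minimum at each point of $\mathcal T$ and $H(\cdot,0)<0$. Given $\eta>0$, Condition 3 provides a ball about $x$ on which $\psi\le\ell(x,a)+\eta$. On that ball, $\bar u$ is a subsolution of $-g\cdot D\bar u=\ell(x,a)+\eta$. If $\rho$ is supported there, Lemma 3.2 and (4.3) give
$$\int\bar u\operatorname{div}(\rho g)\le(\ell(x,a)+\eta)\int\rho. \tag{4.5}$$

Now let $\rho^r_0\le Cr^{-N}$ be a smooth probability density supported in $B_r(\gamma(0))$, and let $\rho^r_s$ be the density of its image under $\Phi_s$. Then $\rho^r_s\in C^1_c(B_{3r}(\gamma(s)))$ and $\rho^r_s\le Cr^{-N}$. We have
$$\int\bar u\,\rho^r_0-\int\bar u\,\rho^r_{t_1}=\int_0^{t_1}\!\Big(\int\bar u\operatorname{div}(\rho^r_sX_s)\Big)ds .$$
Indeed, this holds for $C^1$ functions by the chain rule and integration by parts, and then for $\bar u$ by uniform approximation.

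By (4.4) and Condition 2, the inner integral is at most $CK$. By (4.5), its upper limit as $r\to0$ is at most $\ell(\gamma(s),\alpha(s))$. Fatou's lemma gives (4.2). ∎

## 5. The Reflected Brachystochrone Problem and related systems

We first give criteria for controllability in the mean.

**Proposition 5.1.** *Suppose $f(x,A)\supseteq\bar B_{c(x)}(0)$, where $c\ge0$ is continuous. The data are controllable in the mean in each of the following cases.*

1. *$1/c(x)\le n(x_N)$ for some $n\in L^1_{\rm loc}(\mathbb R)$.*
2. *$\int_{B_\delta(x)}c(q)^{-1}|q-x|^{1-N}dq\to0$ as $\delta\to0$, locally uniformly in $x$. In particular, this holds if $1/c\in L^p_{\rm loc}$ for some $p>N$.*

*Proof.* We have $\varphi(x,q)\le|q|/c(x)$. Let $|x-y|\le\delta\le1/7$. We use spatially constant tubes which follow a polygon with vertices $x,z,y$.

In the first case, take $z=x+3\delta e_N$. The length of each side is at most twice its vertical extent. So every translate of the polygon by a vector of norm at most $1$ costs at most $3\sup_I\int_In$, where $I$ runs over intervals of length $4\delta$ in a bounded set. This bound tends to zero with $\delta$.

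In the second case, average over $z\in B_\delta(x)$, using polar coordinates at the two endpoints. The mean cost of any such translate is at most
$$C\sup_{x'}\int_{B_{2\delta}(x')}c(q)^{-1}|q-x'|^{1-N}dq,$$
with $x'$ in a bounded set. By Fubini's theorem, for each $r\le1$ some $z$ gives the same bound for $\tau_r$. ∎

The first case and Theorem 2.1 prove Part 1 of Theorem 2.3. Traversing the same polygons at speed $c$ also shows that (A3) is automatic in that case.

**Corollary 5.2.** *Let $A$ be the closed unit ball of an $\ell^p$ norm $|\cdot|_p$ on $\mathbb R^d$, with $1\le p\le\infty$, and let*
$$f(x,a)=\sum_{i=1}^da_i\,c_i(x)\,Y_i(x),$$
*where the $Y_i$ are $C^2$ vector fields with $\|Y_i\|<\infty$. Let the $c_i\ge0$ be bounded and continuous, and suppose that they satisfy the Muckenhoupt $A_1$ condition*
$$\frac1{|B_r|}\int_{B_r(x)}\frac{dy}{c_i(y)}\le\frac{K_0}{c_i(x)}\qquad(x\in\mathbb R^N,\ 0<r\le1). \tag{5.1}$$
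*Suppose that $\ell(x,a)$ is a nondecreasing function of $|a|_p$ for each $x$, and that (A1)–(A3) hold. Then $u_\varepsilon\to v$ uniformly.*

*Proof.* Take $g_{x,a}(y)=\sum_ia_ic_i(x)Y_i(y)$. Let $I=\{i:c_i(x)>0\}$, and set
$$t(y)=\max\Big\{1,\max_{i\in I}\frac{c_i(x)}{c_i(y)}\Big\}.$$
Where $t(y)$ is finite, we have $g_{x,a}(y)=t(y)f(y,a')$. Here $a'\in A$ is given by $a_i'=a_ic_i(x)/(t(y)c_i(y))$ for $i\in I$ and $a_i'=0$ otherwise.

By (5.1), the means of $t$ over $B_r(x)$ are at most $1+dK_0$. As $y\to x$, we have $t(y)\to1$, and $a'$ tends to a vector of norm at most $|a|_p$. Thus Definition 2.2 holds, and Theorem 2.2 applies. ∎

The weight $c=\min(R,|y|^\beta)$ satisfies (5.1) for $0<\beta<1$, and the truncation has no effect on $\bar\Omega$ when $R$ is large. With $\beta=1/2$, we conclude that **for every target satisfying (A1), the solutions of $-\varepsilon\Delta u+\sqrt{|y|}\,|Du|=1$ converge uniformly to the RBP value function.** A singleton target has to be thickened, since planar Brownian motion does not hit points.

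**Example 5.3.** Let $\Gamma\subset[0,1]$ be the Cantor set obtained by keeping the two outer fifths at each step, and let $\kappa$ be its Cantor function, extended by $0$ to the left and $1$ to the right. Take $N=2$, $\ell\equiv1$, $A=\bar B_1(0)$, and
$$f=c(y)a,\qquad c(y)=\min\big(1,\sqrt{\operatorname{dist}(y,\Gamma)}\big).$$
Since $\sum_k2^k5^{-k/2}<\infty$, self-similarity gives $\int_{y_0-r}^{y_0+r}dy/c\le C\sqrt r$ for $y_0\in\Gamma$ and $r\le3$. This implies (A3). It also gives (5.1) when $r\ge\operatorname{dist}(y,\Gamma)/2$, and (5.1) is clear for smaller $r$. Hence $u_\varepsilon\to v$ uniformly.

Now take $\Omega=B_R(0)\setminus\bar B_1((0,-2))$ with $R>3+\int_{-1}^1dy/c$. For $0\le\lambda\le R$, the function $(\lambda\kappa(y)-|(x,y)|)^+$ vanishes on $\mathcal T$. It is a subsolution, because it is locally $1$-Lipschitz where $y\notin\Gamma$, while $H\equiv-1$ where $y\in\Gamma$.

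Let $W_\lambda$ be the solution above it given by Lemma 3.3. By minimality and Lemma 3.1, $W_0=v$ and $|W_\lambda-W_{\lambda'}|\le|\lambda-\lambda'|$. Also, $W_R(0,1)\ge R-1>v(0,1)$. So (2.1) has a continuum of continuous solutions, and vanishing viscosity selects the value function among them.

## 6. Two counterexamples

In this section $N=2$, $\ell\equiv1$, and points are written $z=(x,y)$.

### 6.1. A unique solution with no vanishing viscosity limit

We prove Part 2 of Theorem 2.3. The idea is to place slow layers above the mirror. Each layer is pierced by fast channels which are too thin to be useful at a chosen viscosity.

Let $\Omega=B_1(0)\setminus\bar B_\delta((0,-2\delta))$ with $\delta=10^{-6}$, and set $c_0(y)=\min(1,\sqrt{|y|}+h(|y|))$. We modify $c_0$ in layers $a_j<y<b_j$, where $b_1=1/2$, $0<b_{j+1}<a_j$, and $b_j\to0$.

**Construction.** Suppose $b_j$ is given. Since $\int_0^1dy/h=\infty$, we can choose $a_j\in(0,b_j)$ and a smooth nondecreasing function $\psi_j$ such that
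$$\psi_j=0\text{ for }y\le a_j,\qquad\psi_j=\tfrac1{16}\text{ for }y\ge b_j,\qquad \operatorname{supp}\psi_j'\subset(a_j,b_j),\qquad h\psi_j'\le\tfrac14 .$$
Choose $\varepsilon_j<1/j$ with $\varepsilon_j(1+\max|\psi_j''|)\le1/8$.

Next take a smooth $1$-periodic function $\chi\le0$ with $\varepsilon_j\chi''\ge-1/8$ everywhere and $\varepsilon_j\chi''(0)>\max\psi_j'$. Put $\chi_j(x)=d_j^2\chi(x/d_j)$. Here $d_j$ is a negative power of $2$, smaller than its predecessors, and so small that
$$\chi_j\ge-\tfrac1{32},\qquad|\chi_j'|\le\tfrac18,\qquad d_j\le h(a_j)/j .$$
The open set $O_j=\{x:\varepsilon_j\chi_j''(x)>\max\psi_j'\}$ contains $d_j\mathbb Z$.

Choose continuous cutoffs $\eta_j(x),\zeta_j(y)\in[0,1]$ as follows. The function $\eta_j$ vanishes on $d_j\mathbb Z$ and equals $1$ off $O_j$. The function $\zeta_j$ is supported in $(a_j,b_j)$ and equals $1$ on $\operatorname{supp}\psi_j'$. In the $j$th layer, set
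$$c=c_0-\eta_j\zeta_j\,(c_0-h).$$
Outside the layers, set $c=c_0$. Then $h(|y|)\le c\le c_0$, and $c$ is continuous. Let $c^{(j)}$ be the speed in which only the first $j$ layers have been modified. The choice of $b_{j+1}$ is made in the last step below.

**Assumption (A3).** Let $a_j\le y<a_{j-1}$ with $j\ge2$. From $(x,y)$, we can move horizontally to $d_j\mathbb Z\times\{y\}$ in time at most $d_j/h(a_j)\le1/j$. The lattices are nested, so we can then descend to the mirror at speed $c_0$, in time at most $2\sqrt y$.

In the closed lower half plane $c=c_0$, so nearby points there can be joined quickly. Off the mirror, $c>0$. Since $T$ is symmetric and satisfies the triangle inequality, (A3) follows. It also holds for $c^{(j)}\ge c$.

**Uniqueness.** Let $w$ be a continuous solution of (2.1). By Lemma 3.1, $w\ge v\ge0$, so $w$ is a subsolution on the whole plane. Off the mirror, it is therefore locally Lipschitz with $|Dw|\le1/c$. Hence
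$$w(\gamma(s))-w(\gamma(t))\le t-s \tag{6.1}$$
for any trajectory which avoids the mirror on $(s,t)$.

Suppose instead that $\gamma(s)$ and $\gamma(t)$ both lie on the mirror. For $\eta>0$, the curve $(\gamma_1,-|\gamma_2|-\eta)$ is a trajectory, because $c\le c_0$ and $c_0$ is nondecreasing in $|y|$. It avoids the mirror, so letting $\eta\to0$ gives (6.1) again.

Splitting any trajectory at its first and last contacts with the mirror, we obtain $w\le v$. So $v$ is the only continuous solution. The same argument applies to $c^{(j)}$.

**Large values along $\varepsilon_j$.** Let $w_j=\psi_j(y)+\chi_j(x)-|z|^2/8$. Then $w_j\le0$ on $\partial\Omega$, and on $\Omega$
$$-\varepsilon_j\Delta w_j+c|Dw_j|\le\big(c\psi_j'-\varepsilon_j\chi_j''\big)+\tfrac18+\tfrac14+\tfrac18 .$$
The term in parentheses is nonpositive when $x\in O_j$, and at most $3/8$ otherwise. Hence $u_{\varepsilon_j}\ge w_j$, and
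$$\limsup_{\varepsilon\to0}u_\varepsilon(z)\ge\tfrac1{32}-\tfrac18|z|^2\qquad(z\in\Omega,\ y>0). \tag{6.2}$$

**Small values along another sequence.** We have $c^{(j)}\ge h(a_j)c_0$. By Part 1 of Theorem 2.3, the viscous solutions for $c^{(j)}$ converge uniformly to its value function $v^{(j)}$. Choose $\varepsilon_j'<1/j$ so that the corresponding solution $U_j$ satisfies $U_j\le v^{(j)}+1/j$.

Since $\partial\Omega$ is smooth, $DU_j$ is bounded. Choose $b_{j+1}<\min(a_j,1/j)$ so small that
$$c_0(b_{j+1})\sup|DU_j|\le\frac1{j+1}.$$
Whatever the later layers are, $0\le c^{(j)}-c\le c_0(b_{j+1})$. So $v^{(j)}\le v$, and $(1+1/j)U_j$ is a supersolution of (2.2) for the speed $c$ and viscosity $\varepsilon_j'$. Thus $u_{\varepsilon_j'}\le(1+1/j)(v+1/j)$, and $\liminf_{\varepsilon\to0}u_\varepsilon\le v$.

Finally, $v(0)\le2\sqrt\delta<1/32$. Comparing with (6.2), we see that $u_\varepsilon(z)$ has no limit for any $z$ close enough to the origin with $y>0$. ∎

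### 6.2. A limit strictly between two solutions

We prove Theorem 2.4. Let $s(y)=\min(1,\sqrt{|y|})$. Let $A$ be a simplex, and let $f(z,\cdot)$ form the convex combinations of the five vectors
$$(\pm s(y),0),\qquad(0,\pm s(y)),\qquad\big(-1,\ s(y)\operatorname{sgn}y\big).$$
The last vector runs along the mirror at unit speed but pushes nearby points away from it. Take
$$\Omega=\{z:|z|<\tfrac14,\ x+2\sqrt{|y|}>0\}.$$
Assumptions (A1) and (A2) are clear. Proposition 5.1 and the remark after it give (A3) and controllability in the mean. On $\bar\Omega$ we have $H=H_0-1$, where
$$H_0(z,Du)=\max\big\{\sqrt{|y|}\,|u_x|,\ \sqrt{|y|}\,|u_y|,\ u_x-\sqrt{|y|}\,u_y\operatorname{sgn}y\big\}$$
is sublinear in $Du$. Moving along the mirror to the origin shows that $v(x,0)\le x$ for $x>0$.

**An exact viscous solution.** For $Y\ge0$, put $t=t(Y)=\frac23Y^{3/2}$ and
$$P(Y)=\int_0^Ye^{t(\eta)-t(Y)}d\eta,\qquad Q(Y)=\int_Y^\infty e^{t(Y)-t(\eta)}d\eta .$$
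Then $P'=1-\sqrt Y P$ and $Q'=\sqrt YQ-1$. A change of variables gives
$$\sqrt YP=\int_0^t\Big(1-\frac\xi t\Big)^{-1/3}e^{-\xi}d\xi,\qquad\sqrt YQ=\int_0^\infty\Big(1+\frac\xi t\Big)^{-1/3}e^{-\xi}d\xi .$$
The second expression increases to $1$ as $Y\to\infty$. The first tends to $1$, and it exceeds $1$ for large $Y$ because $(1-\xi/t)^{-1/3}\ge1+\xi/(3t)$. Also, $Q/P\to\infty$ as $Y\to0$. Therefore $Q/P$ attains its minimum at some $R>0$, and
$$p:=1+\min_{Y>0}\frac{Q(Y)}{P(Y)}\in(1,2).$$

Set $q=(p-1)P$ on $[0,R]$ and $q=Q$ on $[R,\infty)$. The two branches are tangent at $R$. So $q\in C^1$, and equating their derivatives gives $\sqrt R\,q(R)=p/2$. Since $q\le Q$ and $\sqrt YQ$ increases, we have $\sqrt Yq\le p/2$ on $[0,R]$ and $\sqrt Yq\ge p/2$ on $[R,\infty)$. Hence
$$q'=\max\{\sqrt Yq,\ p-\sqrt Yq\}-1,\qquad q(0)=0. \tag{6.3}$$

Define the $C^2$ function
$$U_\varepsilon(z)=px+\varepsilon^{1/3}\int_0^{\varepsilon^{-2/3}|y|}q(Y)\,dY .$$
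For $|y|\le1/4$, the term $p\sqrt{|y|}\le p/2$ never exceeds the maximum in (6.3). So $U_\varepsilon$ solves (2.2) there. Since $q$ is bounded and $\sqrt Yq\to1$, we have, uniformly on $\bar\Omega$,
$$U_\varepsilon\to U:=px+2\sqrt{|y|},\qquad\varepsilon|DU_\varepsilon|^2=O(\varepsilon^{1/3}). \tag{6.4}$$

**Lower bound.** Let $b=\frac1{16}-|z|^2$, so that $H_0(z,Db)\le1$ on $\Omega$. For $0<\delta<1$, let
$$m_\delta(\xi,\eta)=-\delta\log(e^{-\xi/\delta}+e^{-\eta/\delta}).$$
This function approximates $\min(\xi,\eta)$ uniformly from below. Its first derivatives are positive and sum to $1$, and its second derivatives are bounded for fixed $\delta$.

By sublinearity and (6.4), $(1-\delta)m_\delta(U_\varepsilon,b)$ is a subsolution of (2.2) for small $\varepsilon$. On $\partial\Omega$, either $b=0$ or $U=(p-1)x\le0$. So the boundary values of this subsolution are at most $o(1)$. By comparison, and since $\delta$ is arbitrary,
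$$u_\varepsilon\ge\min(U,b)-o(1)\quad\text{uniformly on }\bar\Omega .$$

**Upper bound.** Let $D=\{x>0,\ U<1/32\}\subset\Omega$. On $\bar D$ we have $b>U$. By Theorem 2.1, $\bar u$ is a continuous subsolution with $\bar u(0)=0$. Applying Lemma 3.2 along vertical segments off the mirror gives $\bar u(0,y)\le2\sqrt{|y|}=U(0,y)$ for $|y|<1/4$. So for small $\varepsilon$, we have $u_\varepsilon\le U_\varepsilon+\delta$ on $\partial D\cap\{x=0\}$.

Let $M$ bound the $u_\varepsilon$ for small $\varepsilon$. Choose a smooth function $\Theta$ such that
$$\Theta'\ge1+\delta,\qquad \Theta(\xi)=(1+\delta)\xi+\delta\ \text{ for }\xi\le\tfrac1{64},\qquad\Theta(\tfrac1{48})\ge M.$$
By (6.4), for small $\varepsilon$,
$$-\varepsilon\Delta\Theta(U_\varepsilon)+H(z,D\Theta(U_\varepsilon))=\Theta'-1-\varepsilon\Theta''|DU_\varepsilon|^2\ge0\quad\text{on }D .$$
Moreover, $\Theta(U_\varepsilon)$ is nonnegative on $D$ and dominates $u_\varepsilon$ on $\partial D$. Comparison with each $u^G_\varepsilon$ on $G\cap D$ gives $u_\varepsilon\le\Theta(U_\varepsilon)$ on $D$.

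Combining the two bounds and letting $\delta\to0$, we conclude that
$$u_\varepsilon\to px+2\sqrt{|y|}\quad\text{uniformly on }\{x\ge0,\ U\le\tfrac1{100}\}.$$

**A larger solution.** Let $V=2x+2\sqrt{|y|}$. Off the mirror, $H_0(z,DV)=1$ on $\Omega$, so $m_\delta(V,b)$ is a classical subsolution of $H=0$ there. At points of the mirror it has a square root cusp, so no $C^1$ function touches it from above. Hence it is a subsolution on all of $\Omega$.

By stability, $\min(V,b)^+$ is also a subsolution, and it vanishes on $\mathcal T$. Lemma 3.3 gives a continuous solution $W\ge\min(V,b)^+$. In particular, $W(x,0)\ge2x$ for small $x>0$. ∎
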